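# SPARSE WITHOUT SCREENING: INVERSE CHOLESKY PRECONDITIONERS EXIST FOR ALL MATÉRN AND GAUSSIAN KERNEL MATRICES IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a dimension and a unit-variance kernel, either Gaussian or Matérn of any smoothness. Let $A$ be a positive definite kernel matrix on $n$ arbitrary points, with any length scale and any nonnegative nugget. This paper proves that, after a reordering, there is a sparse lower triangular matrix $C$ such that every eigenvalue of $C^TAC$ lies in $[1-\varepsilon,1+\varepsilon]$. Each column of $C$ has at most $\varepsilon^{-2}\operatorname{polylog}(n/(\varepsilon\lambda))$ nonzeros, where $\lambda=\min\{1,\lambda_{\min}(A)\}$. The power of $\varepsilon$ is optimal. No boundary conditioning or regularity of the points is needed. The result is an existence theorem, and the entries of $C$ come from sampling rather than from Vecchia's formula. The main tool is a finiteness principle of Whitney type for polynomial moments on weighted trees.

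**Key words.** Vecchia approximation, factorized sparse approximate inverse, kernel matrix, preconditioning, finiteness principle

**AMS subject classifications.** 65F08, 65F55, 60G15, 46E35

## 1. Motivation.

This paper addresses the following question: which kernel matrices can be preconditioned by a single sparse triangular matrix?

Kaminetz [8] and Kaminetz and Webber [9] showed that a column Nyström approximation, followed by a Vecchia approximation of its residual, is again a sparse inverse Cholesky approximation. One format therefore contains both the low-rank methods used for smooth kernels and the sparse methods used for rough ones. It is natural to hope that this format approximates every standard kernel matrix, including those between the two regimes.

The existing theory covers much less. The error bounds in [8, Theorems 4.1 and 4.2] derive from the screening estimates of [11, 12]. They require special Matérn smoothness values, evenly spread points, conditioning on a boundary, and a zero nugget. Applications often violate all four conditions. Moreover, the experiments in [8] show that improving the Kullback–Leibler (KL) divergence can worsen the condition number.

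This paper makes three contributions:

1. In fixed dimension, every positive definite Gaussian or Matérn kernel matrix has a triangular preconditioner with condition number $1+O(\varepsilon)$. The number of nonzeros per column is $\varepsilon^{-2}$ times a power of $\log(n/(\varepsilon\lambda))$, where the power depends only on the dimension and smoothness (Theorem 3.1).
2. For Matérn kernels, the proof rests on a finiteness principle. A signed measure can be split into pieces with boundedly many atoms, while its cancellations at all scales are preserved up to a polylogarithmic factor (Theorem 4.1).
3. The factor $\varepsilon^{-2}$ is necessary, and the conclusion fails for some diagonal plus rank-one matrices (Proposition 6.1).

Section 2 reviews earlier work. Section 3 states the main theorem and reduces it to a splitting property. Section 4 proves the finiteness principle, and section 5 verifies the splitting property for both kernels. Section 6 discusses limitations.

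**1.1. Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_A^2=v^TAv$. The symbol $|E|$ denotes the entrywise absolute value. Inequalities between vectors are entrywise, and $\preceq$ is the semidefinite order. Submatrices are written $A_{I,O}$. A vector is $s$-sparse if it has at most $s$ nonzeros. Distances between points are measured in the maximum norm unless $\|\cdot\|$ is written.

## 2. Factored approximations of kernel matrices.

**2.1. Kernel matrices.** After rescaling the points, we can take the length scale to be one. Both kernels then have the form
$$k(x)=\int_0^\infty e^{-\|x\|^2/(4\tau)}\,d\rho(\tau). \tag{2.1}$$
For the Gaussian kernel, $\rho$ is the point mass at $1$. For the Matérn kernel of smoothness $\nu>0$, it has density $\tau^{\nu-1}e^{-\tau}/\Gamma(\nu)$. The reproducing kernel Hilbert space $\mathcal H$ of the Matérn kernel is $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm.

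Given points $x_1,\dots,x_n\in\mathbb R^d$, not necessarily distinct, and a nugget $\mu\ge0$, set
$$K_{ij}=k(x_i-x_j),\qquad A=K+\mu I.$$

**2.2. Vecchia approximation.** A sparse inverse Cholesky approximation has the form $\hat A^{-1}=PCC^TP^T$, where $P$ is a permutation and $C$ is sparse and lower triangular. For a given pattern, Vecchia's formula [14] selects the entries that minimize the KL divergence [11].

The closest earlier guarantee is due to Schäfer, Katzfuss, and Owhadi [11], building on [12]. They obtain KL divergence at most $\varepsilon$ with $O(n\log^d(n/\varepsilon))$ nonzeros. Their theorem concerns Green's functions of integer-order elliptic boundary value problems at homogeneously distributed points. In that setting it is much more accurate than Theorem 3.1. With a nugget, they use a second factorization. Empirical evidence for the wider usefulness of these preconditioners appears in [6, 8, 9, 16].

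**2.3. Other structures and borrowed techniques.** Inverses of certain kernel matrices are compressible in hierarchical [1] and samplet [7] formats. Lemma 3.4 below is a statement of the same kind as [1]. Such structure alone does not give a sparse triangular factor, as Proposition 6.1 shows.

We use the exponential weights of Combes and Thomas [2]. Unbiased sampling during elimination is inspired by the Laplacian factorization of Kyng and Sachdeva [10], and we choose the ordering with a trace-exponential potential as in [15]. The use of ordered sets of monomials as labels in section 4 comes from Fefferman's finiteness principle [4]. The Sobolev extension theory of [5] requires an integrability exponent larger than $d$, so it does not cover our Hilbert spaces when $d\ge2$.

## 3. Sparse inverse Cholesky factors.

The main result is as follows.

**THEOREM 3.1 (Kernel matrices have sparse inverse factors).** *Fix $d$, and fix the Gaussian kernel or a Matérn kernel of smoothness $\nu>0$. There is a constant $c$ with the following property. Let $A=K+\mu I$ be positive definite, with arbitrary points and arbitrary $\mu\ge0$. Let $\lambda=\min\{1,\lambda_{\min}(A)\}$ and $0<\varepsilon\le1/2$. Then there are a permutation $P$ and a lower triangular $C$ such that*
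$$(1-\varepsilon)I\preceq C^TP^TAPC\preceq(1+\varepsilon)I,$$
*and each column of $C$ has at most $c\,\varepsilon^{-2}\log^c(2n/(\varepsilon\lambda))$ nonzeros.*

Theorem 3.1 has several consequences. After $t$ steps, preconditioned conjugate gradient has relative energy error at most $\varepsilon^t$. The approximation satisfies $(1-\varepsilon)\hat A\preceq A\preceq(1+\varepsilon)\hat A$, so it reproduces every variance and conditional variance to relative accuracy $\varepsilon$. The Vecchia approximation with the same pattern has KL divergence at most $n\varepsilon^2/2$. Last, a kernel whose spectral density is within constant factors of a Matérn density inherits a preconditioner with bounded condition number.

The rest of this section proves the theorem, assuming Proposition 3.2.

**3.1. Normalization and the splitting property.** If $\mu\ge n/\varepsilon$, take $C=\mu^{-1/2}I$. Otherwise, add $\varepsilon\lambda/10$ to the nugget. Join $i$ and $j$ when $K_{ij}>\varepsilon\lambda/(10n)$, and delete the entries between different connected components. The resulting block diagonal matrix $A'$ satisfies
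$$(1-\varepsilon/10)A\preceq A'\preceq(1+\varepsilon/5)A.$$
It suffices to find, for each block, a factor that makes the singular values of $A'^{1/2}PC$ lie in $[1-\varepsilon/5,1+\varepsilon/5]$.

Since $k$ decays exponentially, we may therefore assume
$$n\le e^L,\qquad e^{-L}\le\mu\le e^L,\qquad \operatorname{diam}\{x_i\}\le e^L, \tag{3.1}$$
where $L$ is a large constant multiple of $\log(2n/(\varepsilon\lambda))$. Until the final proof, we use only (3.1) and the fact that $L$ is large. The intermediate results therefore apply to every subset of the points, with the same $L$.

Constants depend only on $d$ and $\nu$. We write $X\lesssim Y$ for $X\le L^{O(1)}Y$. A quantity is *negligible* if it is at most $e^{-cL^2}$ for a constant $c>0$. It remains negligible after multiplication by $e^{O(L)}$. Set $M=A^{-1}$ and $D=\operatorname{diag}(M)$.

**PROPOSITION 3.2 (Splitting).** *Under (3.1), there are an index set $\mathcal Q$ with $\#\mathcal Q\lesssim n$, a map $a:\mathbb R^n\to\mathbb R_+^{\mathcal Q}$, a nonnegative matrix $T$, and a matrix $W$ with $n$ rows, such that:*

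1. *$\|T\|\lesssim1$, $\|a(f)\|\lesssim\|f\|_M$, and $\|W^T\psi\|\lesssim\|\psi\|_A$ for all $f,\psi$.*
2. *Every $\psi\in\mathbb R^n$ is a finite sum of $L^{O(1)}$-sparse vectors $v_l$, for which there are $u_l\in\mathbb R_+^{\mathcal Q}$ with*
$$|v_l^Tf|\le u_l^Ta(f)\ \text{ for all } f,\qquad \sum_l u_l\le T|W^T\psi|.$$
3. *The columns of $W$, called probes, are the $n$ vectors $\sqrt\mu\,e_i$ and $\lesssim n$ others. Each other probe $w$ is supported within distance $\varrho_w\in[e^{-L^2},L^{O(1)}]$ of a center $x_w$. Each data point is within distance $10\varrho_w$ of $x_w$ for $\lesssim1$ of these other probes.*

The vector $a(f)$ measures the roughness of $f$ at each location and scale. Part 2 says that the pieces together respond to this roughness little more than $\psi$ does. We prove the proposition in section 5.

We discard zero pieces and zero probes. If $\xi\ge0$ is positive on the support of $u_l$, then Cauchy–Schwarz gives
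$$\frac{(v_l^Tf)^2}{u_l^T\xi}\le\sum_{Q:\,\xi_Q>0}\frac{(u_l)_Q\,a_Q(f)^2}{\xi_Q}. \tag{3.2}$$

**3.2. Separated blocks of the inverse.**

**LEMMA 3.3.** *Fix a constant $b\ge2$. Let $G$ be the kernel matrix of the part of (2.1) with $\tau\ge h^2/L^b$. The rows of $G$ indexed by points within distance $3h$ of a given $z\in\mathbb R^d$ form a matrix of rank $\lesssim1$, up to negligible error.*

*Proof.* For $x$ within distance $3h$ of $z$ and any $y$, consider the entire extension of
$$\zeta\mapsto\exp\bigl(-\|z+\zeta(x-z)-y\|^2/(4\tau)\bigr).$$
Its modulus is at most $\exp(9dL^b)$ for $|\zeta|\le2$. By Cauchy's estimate, its Taylor polynomial of degree $\lceil20dL^b\rceil$ has negligible error at $\zeta=1$. This approximation is a polynomial in $x$ of at most that degree. Integrate over $\tau$. ∎

**LEMMA 3.4.** *Let $I$ index points within distance $2h$ of $z$, and let $O$ index all points at distance at least $3h$ from $z$. Then $M_{I,O}$ has rank $\lesssim1$, up to negligible error.*

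*Proof.* Write $A=B+G$, with $G$ as in Lemma 3.3 for $b=6$. Take $\eta\in\mathbb R^d$ with $\|\eta\|=L^2/h$. For real $\psi$, completing the square gives
$$\sum_{i,j}\psi_i\psi_j\,e^{\eta\cdot(x_i-x_j)}e^{-\|x_i-x_j\|^2/(4\tau)}
=e^{\tau\|\eta\|^2}\,\mathbb E\Bigl[\cos(2\tau\eta\cdot\xi)\Bigl|\sum_j\psi_je^{\mathrm i\xi\cdot x_j}\Bigr|^2\Bigr],$$
where $\xi$ has independent $\mathcal N(0,1/(2\tau))$ coordinates.

For $\tau<h^2/L^6$, the argument of the cosine has variance at most $2/L^2$. The cosine is therefore negative with negligible probability, and the right side is at least $-\mu\|\psi\|^2/2$. Integrating over $\tau$ and adding the nugget, we find that the matrix with entries $e^{\eta\cdot(x_i-x_j)}B_{ij}$ has quadratic form at least $\mu\|\psi\|^2/2$. Its inverse has norm at most $2/\mu$. Choosing $\eta$ parallel to $x_i-x_j$ yields
$$|(B^{-1})_{ij}|\le(2/\mu)\exp(-L^2\|x_i-x_j\|/h).$$
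Thus $(B^{-1})_{I,O}$ is negligible. The identity $M=B^{-1}-B^{-1}GM$ now shows that $M_{I,O}$ equals $-(B^{-1})_{I,O^c}G_{O^c,:}M_{:,O}$ up to negligible error. Apply Lemma 3.3. ∎

**3.3. Absolute values.** Sampling destroys cancellation, so we need a bound that survives taking absolute values.

**LEMMA 3.5.** *The matrix $E=W^TMD^{-1/2}$ satisfies $\bigl\||E|\bigr\|\lesssim1$.*

*Proof.* We first bound $\|E\|$. Split a vector $\psi$ by Proposition 3.2 and set $\xi=\sum_lu_l$, so that $\|\xi\|\lesssim\|\psi\|_A$. By Cauchy–Schwarz, sparsity, and (3.2) applied to each $e_i$,
$$(\psi^Tf)^2\le\|\xi\|^2\sum_l\frac{(v_l^Tf)^2}{u_l^T\xi}
\lesssim\|\xi\|^2\sum_if_i^2\sum_l\frac{(v_l^Te_i)^2}{u_l^T\xi}
\lesssim\|\psi\|_A^2\,f^TDf.$$
Taking $\psi=Mf$ gives $\|M^{1/2}D^{-1/2}\|\lesssim1$. Also $\|W^TM^{1/2}\|\lesssim1$, so $\|E\|\lesssim1$.

Give the probe $\sqrt\mu\,e_j$ center $x_j$ and radius zero. Put $h_0=e^{-L^3}$, and let $z(w,h)$ be a nearest point of $h\mathbb Z^d$ to $x_w$. We cover the entries $(w,i)$ by three classes, according to the distance $\delta$ between $x_w$ and $x_i$.

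*Near entries: $\varrho_w>0$ and $\delta\le10\varrho_w$.* Each column contains $\lesssim1$ such entries, and each row has Euclidean norm at most $\|E\|$. Applying Cauchy–Schwarz to each row bounds this part of $|E|$ by $\lesssim1$.

*Far entries: $\delta>\max\{10\varrho_w,h_0\}$.* Choose a power of two $h$ with $4h<\delta\le8h$. The entry belongs to a block
$$\{w:\varrho_w\le h,\ z(w,h)=z\}\times\{i:3h\le\|x_i-z\|_\infty\le9h\}.$$
By Lemma 3.4, this block of $E$ has rank $\lesssim1$ up to negligible error. Its Frobenius norm is therefore $\lesssim1$, and this also bounds the norm of its absolute value. For fixed $h$, the blocks have disjoint row sets and each column meets $O(1)$ blocks. There are $O(L^3)$ values of $h$.

*Remaining entries: $\varrho_w=0$ and $\delta\le h_0$.* Group these rows by $z=z(w,h_0)$, and take the columns within distance $2h_0$ of $z$. Since $k$ is Hölder continuous, the rows of $K$ in one group differ negligibly. The identity $M=(I-KM)/\mu$ shows that the block agrees, off the diagonal, with a rank-one matrix up to negligible error. Zeroing the diagonal at most doubles the norm. The absolute value of what remains is then obtained, up to negligible error, by changing signs of rows and columns. Each absolute block thus has norm at most $3\|E\|+1$, and the blocks again have bounded overlap. ∎

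**3.4. Sampling and ordering.** If index $i$ is placed first, the first exact inverse Cholesky column is $c_i=Me_i/\sqrt{M_{ii}}$.

**LEMMA 3.6 (Sparse unbiased columns).** *There is a number $b=L^{O(1)}$ with the following property. For at least half of the indices $i$, there are random $L^{O(1)}$-sparse vectors $y_i$ such that*
$$\mathbb Ey_i=c_i,\qquad\|y_i\|_A\le b,\qquad\sum_i\mathbb E\,y_iy_i^T\preceq b^2M.$$

*Proof.* Let $F=T|E|$ and $\Lambda=\max\{1,\|F\|\}\lesssim1$. Define
$$\xi=\sum_{j\ge0}\bigl(FF^T/(2\Lambda^2)\bigr)^j\mathbf 1,\qquad\beta=F^T\xi.$$
Then $\xi\ge\mathbf 1$, $F\beta\le2\Lambda^2\xi$, and $\|\beta\|^2\le4\Lambda^2\#\mathcal Q\lesssim n$. Hence $\beta_i\lesssim1$ for at least half of the indices.

For such an index, split $c_i=\sum_lv_l$ with $\sum_lu_l\le Fe_i$. The numbers $p_l=u_l^T\xi/\beta_i$ sum to at most one. Let $y_i=v_l/p_l$ with probability $p_l$, and let $y_i=0$ otherwise. This vector is unbiased. By duality, $\|v_l\|_A\lesssim\|u_l\|\le u_l^T\xi$, so $\|y_i\|_A\lesssim1$. Finally, (3.2) gives
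$$\sum_i\mathbb E(y_i^Tf)^2\le\sum_Q\frac{(F\beta)_Q}{\xi_Q}a_Q(f)^2\lesssim f^TMf.\qquad∎$$

*Proof of Theorem 3.1.* We remove indices one at a time. When the remaining set is $Y$, apply Lemma 3.6 to $A_{Y,Y}$ and extend the vectors by zero. Put $V_i=b^{-2}A^{1/2}\mathbb E[y_iy_i^T]A^{1/2}$. Since $f_Y^T(A_{Y,Y})^{-1}f_Y\le f^TMf$, we have $0\preceq V_i\preceq\sum_iV_i\preceq I$.

Let $S$ be the sum of the matrices $V_i$ selected at earlier steps. The Golden–Thompson inequality gives
$$\operatorname{tr}e^{S+V_i}\le\operatorname{tr}(e^Se^{V_i})\le\operatorname{tr}\bigl(e^S(I+2V_i)\bigr).$$
By averaging, some eligible index makes this at most $(1+4/\#Y)\operatorname{tr}e^S$. Place that index next in the ordering and remove it. At the end, $\|S\|\le4+5\log n$.

Relabel the points in this order, and let $C_*$ be the exact inverse Cholesky factor. Its $j$th column is the mean of the random vector selected at step $j$. Define the $j$th column of $C$ to be the average of $t$ independent copies of that vector, independently across $j$. Then $C$ is lower triangular, with $\lesssim t$ nonzeros per column.

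We use the matrix Bernstein inequality [13, Theorem 1.6]. For independent centered $n\times n$ matrices with $\|Z_l\|\le R$, it states that
$$\mathbb P\Bigl\{\Bigl\|\sum_lZ_l\Bigr\|\ge\delta\Bigr\}\le2n\exp\Bigl(\frac{-\delta^2}{2v+2R\delta/3}\Bigr),$$
where $v$ bounds the norms of both $\sum_l\mathbb EZ_lZ_l^T$ and $\sum_l\mathbb EZ_l^TZ_l$.

The matrix $A^{1/2}(C-C_*)$ is such a sum, with one term for each sample, $R=2b/t$, and $v=b^2(4+5\log n)/t$. For $t$ a large multiple of $b^2\varepsilon^{-2}\log^2(2n)$, its norm is at most $\varepsilon/5$ with positive probability. Since $A^{1/2}C_*$ is orthogonal, the theorem follows. ∎

## 4. A finiteness principle on trees.

This section is independent of kernels. Fix a dimension $d$, a degree $m$, and a constant $c_0\ge1$. Number the monomials of degree at most $m$ as $\phi_1,\dots,\phi_r$, in order of nondecreasing degree.

Consider a finite rooted tree whose internal nodes occupy levels $0,\dots,J$, with $J\ge1$. Its leaves are the children of the level-$J$ nodes. A node $Q$ at level $j$ has scale $h_Q=2^{-j}$. Every node and leaf has a location in $\mathbb R^d$ and a positive weight $\omega$. We assume:

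- all locations below $Q$ are within distance $c_0h_Q$ of its location $x_Q$;
- the weight of a parent is at most $c_0$ times the weight of each child.

We write $R\le Q$ when the internal node $R$ equals or descends from $Q$. For a vector $v$ on the leaves, define its moments and cost by
$$m_Q(v)_\alpha=\omega_Q\sum_{\ell\text{ below }Q}v_\ell\,\phi_\alpha\Bigl(\frac{x_\ell-x_Q}{h_Q}\Bigr),$$
$$\operatorname{cost}_Q(v)=\sum_{R\le Q}\|m_R(v)\|_\infty+\sum_{\ell\text{ below }Q}\omega_\ell|v_\ell|.$$
We omit the subscript on the cost at the root.

**THEOREM 4.1 (Finiteness principle).** *There are $s$ and $c$, depending only on $d,m,c_0$, such that every vector $\psi$ on the leaves is a finite sum of $s$-sparse vectors $v_l$ with*
$$\sum_l\operatorname{cost}(v_l)\le(2J)^c\operatorname{cost}(\psi).$$

Canceling moments separately at every level would multiply the support size $J$ times. The proof instead assigns labels to the nodes and arranges that supports grow only when a label increases.

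**4.1. Records and labels.** Set $t_\alpha(Q)=\omega_Qh_Q^{-\deg\phi_\alpha}$. If $v$ is supported below $R\le Q$, the binomial theorem gives
$$m_Q(v)=Ny^Q,\qquad y^Q_\alpha=\frac{t_\alpha(Q)}{t_\alpha(R)}\,m_R(v)_\alpha, \tag{4.1}$$
where $N$ is unit lower triangular with $O(1)$ entries. The ratio $t_\alpha(Q)/t_\alpha(R)$ is nonincreasing in $\alpha$.

Call $Q$ an *$\alpha$-record above $R$* if it maximizes $t_\alpha$ on the path from $R$ to $Q$, endpoints included. This relation is reflexive and transitive. Since scales increase toward the root, an $\alpha$-record is also a $\gamma$-record for every $\gamma\le\alpha$.

For $\mathcal A\subseteq\{1,\dots,r\}$, write $\mathcal A_{<\alpha}$ and $\mathcal A_{\le\alpha}$ for its initial segments. Define its *rank* by
$$p(\mathcal A)=\sum_{\alpha\in\mathcal A}2^{r-\alpha}.$$
If $\beta\notin\mathcal A$, then
$$p(\mathcal A_{<\beta})\le p(\mathcal A)<p(\mathcal A_{<\beta}\cup\{\beta\}). \tag{4.2}$$
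The sets whose ranks lie in this half-open interval are exactly those that agree with $\mathcal A$ on $\{1,\dots,\beta\}$.

Introduce support budgets $s_p=(4r)^p$ and cost budgets
$$\Gamma_0=1,\qquad\Gamma_{p+1}=(2J\Gamma_p)^{c'}.$$
In this section, $X\lesssim_pY$ means $X\le(2J\Gamma_p)^{O(1)}Y$. The finitely many exponents that occur depend only on $d,m,c_0$, and not on $c'$. We choose $c'$ so large that each quantity shown to be $\lesssim_p1/\Gamma_{p+1}$ is at most $1/2$.

A set $\mathcal A$ is *available at $Q$* if, for each $\alpha\in\mathcal A$, there are a node $R_\alpha\le Q$ and a vector $g_\alpha$ supported below $R_\alpha$ such that:

- $Q$ is an $\alpha$-record above $R_\alpha$;
- $m_{R_\alpha}(g_\alpha)$ equals $1$ at $\alpha$ and vanishes on $\mathcal A_{<\alpha}$;
- $g_\alpha$ is $s_p$-sparse and $\operatorname{cost}_{R_\alpha}(g_\alpha)\le\Gamma_p$, where $p=p(\mathcal A_{\le\alpha})$.

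The empty set is always available. The *label* of $Q$ is its available set of largest rank, and the rank of $Q$ is the rank of its label. Transitivity of records gives an inheritance rule with no loss in the budgets:

(H) *If $\mathcal A$ is available at $R$ and $Q$ is a $\beta$-record above $R$, then $\mathcal A_{\le\beta}$ is available at $Q$.*

**LEMMA 4.2.** *Let $Q$ have label $\mathcal A$, witnessed by vectors $g_\alpha$.*

*(a) Let $\alpha\in\mathcal A$ and $p=p(\mathcal A_{\le\alpha})$. There is a linear combination $g_{Q,\alpha}$ of the vectors $g_\gamma$, $\gamma\in\mathcal A_{\le\alpha}$, such that $m_Q(g_{Q,\alpha})$ equals $1$ at $\alpha$ and vanishes on $\mathcal A_{<\alpha}$, and $\operatorname{cost}_Q(g_{Q,\alpha})\lesssim_p1$.*

*(b) Let $\beta\notin\mathcal A$ and $p(\mathcal A_{<\beta})\le q<p(\mathcal A_{<\beta}\cup\{\beta\})$. Suppose $v$ is $2rs_q$-sparse and supported below $R\le Q$, and $m_R(v)$ vanishes on $\mathcal A_{<\beta}$. Then, in the notation of (4.1),*
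$$|y^Q_\beta|\lesssim_q\operatorname{cost}_Q(v)/\Gamma_{q+1}.$$

*Proof.* We prove both parts by induction on the coordinate. The vectors from (a) have a unit triangular moment matrix on any initial segment of $\mathcal A$. If the segment has rank at most $q$, they can therefore match prescribed moments on it at cost $\lesssim_q$ the size of those moments. Their supports together contain at most $rs_q$ leaves.

For (b), normalize $\operatorname{cost}_Q(v)=1$. Each $y_\gamma^Q$ with $\gamma<\beta$ either vanishes or is $\lesssim_q1/\Gamma_{q+1}$ in size, by induction with the same $q$. By (4.1), the same bound holds for the moments $m_Q(v)_\gamma$ with $\gamma<\beta$, and for $m_Q(v)_\beta-y_\beta^Q$.

Cancel the moments on $\mathcal A_{<\beta}$ with a correction of cost $\lesssim_q1/\Gamma_{q+1}$. The resulting vector $v'$ has cost at most $2$ and at most $3rs_q\le s_{q+1}$ nonzeros. If $|m_Q(v')_\beta|\ge2/\Gamma_{q+1}$, a multiple of $v'$ makes $\mathcal A_{<\beta}\cup\{\beta\}$ available, with $R_\beta=Q$. By (4.2), this contradicts the maximality of $\mathcal A$. Part (b) follows.

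For (a), let $R=R_\alpha$ and $v=g_\alpha\,t_\alpha(R)/t_\alpha(Q)$. The scaling factor is at most one, and $y^Q_\alpha=1$. Put $X=\max_{\gamma<\alpha}|y_\gamma^Q|$. At any node $R'$ between $R$ and $Q$, the record property gives
$$|y_\gamma^{R'}|\le X\quad(\gamma<\alpha),\qquad|y_\gamma^{R'}|\le\Gamma_p\quad(\gamma\ge\alpha).$$
Thus $\operatorname{cost}_Q(v)\lesssim_p1+X$. Part (b), applied to the earlier coordinates with $q=p$, yields $X\lesssim_p(1+X)/\Gamma_{p+1}$. Hence $X\lesssim_p1/\Gamma_{p+1}$.

We can now cancel the moments on $\mathcal A_{<\alpha}$ at cost $\lesssim_p1/\Gamma_{p+1}$. The $\alpha$ moment remains at least $1/2$, and dividing by it gives $g_{Q,\alpha}$. ∎

**4.2. The decomposition.** We process the tree from the leaves upward. At each node we maintain a list of *pieces* whose sum is the restriction of $\psi$ below that node. Every piece has an integer *type*. Initially, each leaf $\ell$ contributes the piece $\psi_\ell e_\ell$, of type $0$.

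At a node $Q$ with label $\mathcal A$ of rank $p$, merge the lists of its children. Pieces of type greater than $p$ *pass* through unchanged. The other pieces are *replaced*, in two steps.

1. For each such piece $v$, subtract the combination of the $g_{Q,\alpha}$ that matches $m_Q(v)$ on $\mathcal A$. The difference is a *remainder*, of type $p+1$.
2. Add up all the subtracted combinations. For each $\alpha\in\mathcal A$, the resulting multiple of $g_{Q,\alpha}$ is a *generator*, of type $p(\mathcal A_{\le\alpha})$.

These new pieces are *born* at $Q$, and their birth cost is $\operatorname{cost}_Q$. An initial piece has birth cost $\omega_\ell|\psi_\ell|$.

By induction, a piece of type $q$ is $rs_q$-sparse, and a remainder born at rank $p$ is $2rs_p$-sparse. No type exceeds $2^r$, so all supports have bounded size.

**LEMMA 4.3.** *Suppose a piece $v$ is born at a node $R$ of rank $p$ and passes through every later node up to and including $Q\ge R$. If it is a generator, then $\|m_Q(v)\|_\infty=O(\operatorname{cost}_R(v))$. If it is a remainder, then*
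$$\|m_Q(v)\|_\infty\le\theta_p\operatorname{cost}_R(v),\qquad\text{where }\theta_p\lesssim_p1/\Gamma_{p+1}.$$

*Proof.* Let $\mathcal A$ be the label of $R$, and normalize $\operatorname{cost}_R(v)=1$. For a generator, let $\alpha$ be its coordinate. For a remainder, let $\alpha=r+1$. Put $q=p(\mathcal A_{\le\alpha})$.

For a generator, (H) shows that no later node on the path is an $\alpha$-record above $R$, since the piece would be replaced there. Hence $t_\alpha$ never exceeds $t_\alpha(R)$ on the path, and all coordinates $\gamma\ge\alpha$ of $y^{R'}$ stay at most one in size.

In both cases, let $X$ be the maximum of $|y^{R'}_\beta|$ over $\beta<\alpha$ and nodes $R'$ on the path. The cost of $v$ at each such node is $O(J(1+X))$.

If $X>0$, it is attained at some $\beta\notin\mathcal A$ and some $\beta$-record $R'$ above $R$. By (H), the rank of $R'$ is at least $p(\mathcal A_{<\beta})$. It is at most $p(\mathcal A)$, because either $R'=R$ or the piece passes through $R'$. By (4.2), its label agrees with $\mathcal A$ up to coordinate $\beta$.

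Lemma 4.2(b) therefore applies at $R'$ and gives $X\lesssim_q(1+X)/\Gamma_{q+1}$. Hence $X\lesssim_q1/\Gamma_{q+1}$, and (4.1) completes the proof. ∎

*Proof of Theorem 4.1.* By the assumption on the weights, the moments of a piece grow by at most a constant factor in one step. Together with Lemma 4.3, this shows that a piece costs $O(J)$ times its birth cost when it is replaced or reaches the root. It remains to bound the total birth cost.

Let $Y_p$ and $Z_p$ be the total birth costs of the generators and remainders born at nodes of rank $p$. At such a node, the replaced pieces sum to the restriction of $\psi$ minus the passing pieces. A passing generator was born at rank greater than $p$, and a passing remainder at rank at least $p$. Each piece passes through at most $J$ nodes. Lemmas 4.2 and 4.3 give
$$Y_p\lesssim_p\operatorname{cost}(\psi)+\sum_{q>p}Y_q+\sum_{q\ge p}\theta_qZ_q. \tag{4.3}$$
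Each piece is replaced at most once, and a remainder replaced at rank $p$ was born at lower rank. Therefore
$$Z_p\lesssim_p\operatorname{cost}(\psi)+\sum_qY_q+\sum_{q<p}Z_q. \tag{4.4}$$

Define
$$S_p=\sum_{q\le p}(Y_q+Z_q),\qquad U_p=\operatorname{cost}(\psi)+\sum_{q>p}(Y_q+\theta_qZ_q).$$
We prove $S_p\lesssim_pU_p$ by induction, starting from $S_{-1}=0$. By (4.3),
$$U_{p-1}=U_p+Y_p+\theta_pZ_p\lesssim_pU_p+\theta_pZ_p.$$
By (4.4) and the induction hypothesis,
$$Z_p\lesssim_pS_{p-1}+U_{p-1}\lesssim_pU_p+\theta_pZ_p.$$
Since $\theta_p\lesssim_p1/\Gamma_{p+1}$, the last term can be absorbed. Thus $Z_p$, $Y_p$, and $S_{p-1}$ are all $\lesssim_pU_p$.

At $p=2^r-1$ we have $U_p=\operatorname{cost}(\psi)$, and $\Gamma_p$ is a fixed power of $2J$. The pieces at the root give the required decomposition. ∎

## 5. Application: Gaussian process kernels.

We now prove Proposition 3.2 for each kernel.

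**5.1. Matérn kernels.** Put $\sigma=\nu+d/2$ and $m=\lfloor\sigma\rfloor$. Choose $1\le J=O(L)$ with $2^{-J\nu}\le\sqrt{\mu/n}$.

Let $\chi$ be the tensor-product cardinal B-spline of order $m+3$. For $Q=(j,z)$ with $0\le j\le J$ and $z\in\mathbb Z^d$, set
$$h_Q=2^{-j},\qquad x_Q=2^{-j}z,\qquad\chi_Q(x)=\chi(2^jx-z).$$
Let $\Omega_Q$ be the cube that supports $\chi_Q$. The splines at each level sum to one, and they satisfy the refinement relation
$$\chi_Q=\sum_{Q'}c_{QQ'}\chi_{Q'},\qquad c_{QQ'}\ge0,\qquad\sum_Qc_{QQ'}=1,$$
where $Q'$ is one level finer than $Q$. Call $Q$ a parent of $Q'$ when $c_{QQ'}>0$. In that case $\Omega_{Q'}\subseteq\Omega_Q$. Each cube has $O(1)$ parents and children.

Retain the cubes whose splines are nonzero at some data point. Let $\mathcal Q$ consist of these $O(nJ)$ cubes and the indices $1,\dots,n$.

*The probes.* Besides $\sqrt\mu\,e_i$, take the values at the data points of the functions
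$$h_Q^\nu\,\chi_Q(x)\,\phi_\alpha\bigl((x-x_Q)/h_Q\bigr).$$
They satisfy part 3 of Proposition 3.2.

A combination of these functions at one scale $h$, with coefficient vector $b$, has $L^2$ norm $O(h^\sigma\|b\|)$ and $H^{m+1}$ norm $O(h^{\sigma-m-1}\|b\|)$. By interpolation, its $H^\sigma$ norm is $O(\|b\|)$. Duality in $\mathcal H$, followed by summation over the levels, gives $WW^T\preceq O(J)A$.

*The map $a$.* Every $f\in\mathbb R^n$ can be written
$$f_i=F(x_i)+\sqrt\mu\,\zeta_i,\qquad\|F\|_{\mathcal H}^2+\|\zeta\|^2=\|f\|_M^2.$$
The fractional Bramble–Hilbert lemma [3], Sobolev embedding, and scaling provide polynomials $P_Q$ of degree at most $m$ with
$$\|F-P_Q\|_{L^\infty(\Omega_Q)}=O\bigl(h_Q^\nu\,|F|_{H^\sigma(\Omega_Q)}\bigr).$$
At each level, the squares of these Sobolev–Slobodeckij seminorms sum to $O(\|F\|_{\mathcal H}^2)$, because the cubes have bounded overlap.

Expand polynomials on $\Omega_Q$ in the basis $\phi_\alpha((x-x_Q)/h_Q)$. Define $a_Q(f)$ to be $h_Q^{-\nu}$ times the largest coefficient $\ell^1$ norm of $P_Q-P_R$ over the parents $R$ of $Q$. At level zero, use $P_Q$ itself. Also define
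$$a_i(f)=\mu^{-1/2}\max_Q|f_i-P_Q(x_i)|,$$
where the maximum is over level-$J$ cubes with $\chi_Q(x_i)>0$.

Equivalence of norms on polynomials bounds $\sum_Qa_Q(f)^2$ by $O(\|F\|_{\mathcal H}^2)$ at each level. The choice of $J$ gives $a_i(f)\le|\zeta_i|+O(\|F\|_{\mathcal H}/\sqrt n)$. Hence $\|a(f)\|\lesssim\|f\|_M$.

*Unfolding the cubes into trees.* Form a forest whose nodes are the parent–child chains $(Q_0,\dots,Q_j)$ starting at level zero. Such a node has location $x_{Q_j}$. The leaves are the chains $(Q_0,\dots,Q_J,i)$ with $\chi_{Q_J}(x_i)>0$, located at $x_i$.

A vector $\tilde v$ on the leaves projects to $v\in\mathbb R^n$ by summing over the leaves that end in each $i$. Define $u(\tilde v)\in\mathbb R_+^{\mathcal Q}$ as follows:

- $u_Q(\tilde v)$ is $h_Q^\nu$ times the sum, over the nodes ending in $Q$, of the maximum norms of the unweighted moment vectors of $\tilde v$;
- $u_i(\tilde v)$ is $\sqrt\mu$ times the sum of $|\tilde v_\ell|$ over the leaves ending in $i$.

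Along each chain, we can telescope
$$f_i=P_{Q_0}(x_i)+\sum_{j=1}^J(P_{Q_j}-P_{Q_{j-1}})(x_i)+\bigl(f_i-P_{Q_J}(x_i)\bigr).$$
Multiplying by $\tilde v$ and summing gives
$$|v^Tf|\le u(\tilde v)^Ta(f). \tag{5.1}$$

Lift $\psi\in\mathbb R^n$ to the leaves by
$$\tilde\psi(Q_0,\dots,Q_J,i)=c_{Q_0Q_1}\cdots c_{Q_{J-1}Q_J}\,\chi_{Q_J}(x_i)\,\psi_i.$$
By refinement, the part below $(Q_0,\dots,Q_j)$ projects to $c_{Q_0Q_1}\cdots c_{Q_{j-1}Q_j}\chi_{Q_j}\psi$. These scalar factors sum to one over the chains ending in a given cube. It follows that $\tilde\psi$ projects to $\psi$, and
$$u(\tilde\psi)\le\Sigma\,|W^T\psi|. \tag{5.2}$$
Here $\Sigma$ adds the $r$ probe coordinates of each cube and leaves the point coordinates unchanged.

*Choosing weights.* Define a nonnegative matrix $S$ on $\mathcal Q$ by
$$(Sw)_Q=\gamma\sum_{R\text{ parent of }Q}w_R,\qquad(Sw)_i=\frac{\gamma}{\sqrt n}\sum_{Q\text{ at level }J:\ \chi_Q(x_i)>0}w_Q.$$
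For a small constant $\gamma>0$, the Schur test on each of these two blocks gives $\|S\|\le1/2$. Put $T_0=(I-S)^{-1}$, which is nonnegative and has norm at most $2$.

Given $w>0$, the vector $\bar w=T_0w$ satisfies $\bar w\ge w$ and $\bar w\ge S\bar w$. Give the nodes ending in $Q$ weight $h_Q^\nu\bar w_Q$, and the leaves ending in $i$ weight $\sqrt\mu\,\bar w_i$. The weight of a parent is then at most $2^\nu/\gamma$ times that of a child. The total cost of $\tilde v$ is exactly $\bar w^Tu(\tilde v)$.

Apply Theorem 4.1 to each tree. We obtain an $s$-sparse decomposition $\tilde\psi=\sum_l\tilde v_l$ with
$$w^T\sum_lu(\tilde v_l)\le(2J)^c\,w^TT_0^Tu(\tilde\psi). \tag{5.3}$$

*One decomposition for all weights.* Let $\mathcal U$ be the set of vectors that dominate $\sum_lu(\tilde v_l)$ for some $s$-sparse decomposition of $\tilde\psi$. This set is closed and convex. Indeed, it is a section of the convex cone generated by the pairs $(0,e_Q)$, $Q\in\mathcal Q$, and the pairs $(\tilde v,u(\tilde v))$ with $\tilde v$ $s$-sparse and $\|u(\tilde v)\|_1=1$. These generators form a compact subset of a hyperplane that avoids the origin.

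Suppose $(2J)^cT_0^Tu(\tilde\psi)\notin\mathcal U$. Since $\mathcal U$ is upward closed, a nonnegative $w$ strictly separates this point from it. We may perturb $w$ to be positive, which contradicts (5.3).

Thus a single decomposition satisfies the bound entrywise. Project its pieces to $\mathbb R^n$. Equations (5.1) and (5.2) prove Proposition 3.2, with $T=(2J)^cT_0^T\Sigma$. ∎

**5.2. Gaussian kernel.** Here one scale suffices, but the windows must be very smooth.

*Modulation.* The spectral density is proportional to $e^{-\|\xi\|^2}$. A shift by $\eta$ with $\|\eta\|\le1/L$ increases it by at most a factor $e^2$ on $\|\xi\|\le L$. The shifted density has negligible mass elsewhere. Consequently, using the Hermitian norm for complex vectors,
$$\|e^{\mathrm i\eta\cdot x}\psi\|_A\le3\|\psi\|_A. \tag{5.4}$$

*Windows.* Let $N=\lceil L^2\rceil$ and $H=L^4$. Let $\varphi$ be the convolution of $\mathbf 1_{[0,1]}$ with $N$ copies of the uniform density on $[0,1/N]$. The functions
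$$\chi_z(x)=\prod_{j=1}^d\varphi(x^{(j)}/H-z_j),\qquad z\in\mathbb Z^d,$$
form a partition of unity supported on cubes of side $2H$. Divide them into $3^d$ classes according to $z$ modulo $3$.

The sum over one class is $3H$-periodic. Its Fourier coefficient at frequency $2\pi l/(3H)$ has modulus at most $\prod_j\min\{1,(N/|l_j|)^N\}$. The coefficients with $\|l\|_\infty>3N$ have negligible sum. The other $\lesssim1$ frequencies have norm at most $1/L$. By (5.4), multiplication by the class sum has operator norm $\lesssim1$ for $\|\cdot\|_A$.

Windows in one class are at least $H$ apart, so the kernel entries between them are negligible. On their union, $A$ is within a factor two of its block diagonal part. Write $A_z$, $K_z$, and $f_z$ for restrictions to window $z$. Summing over the classes gives
$$\sum_z\|\chi_z\psi\|_A^2\lesssim\|\psi\|_A^2,\qquad\sum_zf_z^TA_z^{-1}f_z\le2\cdot3^d\,\|f\|_M^2. \tag{5.5}$$

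*Probes and the map $a$.* Lemma 3.3, with $h=H$ and $b=8$, shows that $K_z$ has $\lesssim1$ eigenvalues above $\mu$. Hence there is a matrix $U_z$ with $r_z\lesssim1$ columns such that
$$U_zU_z^T\preceq K_z\preceq U_zU_z^T+\mu I.$$
Let $\mathcal Q$ consist of the occupied windows and the point indices. Besides $\sqrt\mu\,e_i$, take as probes the columns of $U_z$ multiplied pointwise by $\chi_z$.

Since $A_z\preceq U_zU_z^T+2\mu I$, we can write
$$f_z=U_zb_z+\sqrt{2\mu}\,\zeta_z,\qquad\|b_z\|^2+\|\zeta_z\|^2\le f_z^TA_z^{-1}f_z.$$
Set $a_z(f)=\|b_z\|$ and $a_i(f)=\sqrt2\max_z|(\zeta_z)_i|$. Let $T$ add the probe coordinates within each window and leave the point coordinates unchanged. Part 1 of Proposition 3.2 follows from (5.5), and part 3 holds by construction.

*The pieces.* Consider the vectors $v$ that are supported within the support of $\chi_z\psi$, have weakly the same signs, and satisfy
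$$U_z^Tv=U_z^T(\chi_z\psi),\qquad\|v\|_1=\|\chi_z\psi\|_1.$$
They form a polytope whose vertices are $(r_z+1)$-sparse. Express $\chi_z\psi$ as a convex combination of vertices, and use the weighted vertices as p ieces.

For a piece $v$ in window $z$, set $u_z=\|U_z^Tv\|$ and $u_i=\sqrt\mu\,|v_i|$, with the other window coordinates zero. Then $|v^Tf|\le u^Ta(f)$. Over all pieces, the coordinates $u_z$ sum to $\|U_z^T(\chi_z\psi)\|$, and the coordinates $u_i$ sum to $\sqrt\mu\,|\psi_i|$. This proves part 2 and completes the proof of Proposition 3.2. ∎

## 6. Limitations and analysis.

Two examples show which features of Theorem 3.1 are necessary.

**PROPOSITION 6.1.** *Let $0<\varepsilon\le1/2$. Suppose $C$ is lower triangular with $s$-sparse columns, and the eigenvalues of $C^TP^TAPC$ lie in $[1-\varepsilon,1+\varepsilon]$.*

*(a) If $A=I+\mathbf 1\mathbf 1^T$ and $n/\log(1+n)\ge\varepsilon^{-2}$, then $s\ge1/(4\varepsilon^2)$.*

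*(b) If $A=I-\mathbf 1\mathbf 1^T/(n+1)$, then $s\ge n/6$.*

*Proof.* Both matrices are invariant under permutations.

For (a), the variance of one coordinate given at most $s-1$ others is at least $1+1/s$. By the chain rule, twice the KL divergence is at least $n\log(1+1/s)-\log(1+n)$. It is also at most $n\varepsilon^2$, because $t-1-\log t\le\varepsilon^2$ for $|t-1|\le\varepsilon$. Hence $1/(2s)\le2\varepsilon^2$.

For (b), we have $A^{-1}=I+\mathbf 1\mathbf 1^T$, so
$$(n+n^2)/2\le\|C^T\mathbf 1\|^2\le s\operatorname{tr}(CC^T)\le3sn.\qquad∎$$

The matrix in (a) is the kernel matrix of coincident points with unit nugget. Thus the power of $\varepsilon$ in Theorem 3.1 is optimal, and the exponential accuracy of [11] cannot extend to nonzero nuggets in general. Part (b) shows that low-rank off-diagonal blocks do not suffice for the theorem.

Three limitations remain. The exponent $c$ supplied by the proof grows rapidly with $d$ and $\nu$. We have not given a fast algorithm for finding the factor. Finally, the condition number bound is proved for sampled entries, and we do not know whether Vecchia's KL-optimal entries on the same pattern satisfy it.
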